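# The Exact Order of the Weak-Coupling Bias in Diffusion Based Unpaired Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired data are scarce in many inverse problems. The LUD-DIF method of Bao, Dang, Duan, Jiao and Sun replaces them by proxy pairs drawn from a weak coupling, and their main theorem bounds the resulting bias from above. This paper determines the exact order of that bias. For each compactly supported clean density, it is comparable to the sum, capped at one, of three terms: the total variation distance of the noise from white Gaussian noise, the injected variance, and the variance mismatch. The comparison is uniform over all time steps and all centered noise laws of a given variance. It requires no posterior stability, noise density or higher moments. In particular, tuning the time steps gains at most a constant factor. We then correct the coupling so that, under the assumptions of the original theorem, its error from $N$ noisy samples vanishes at the minimax rate $\log\log N/\log N$.

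## 1 Introduction

Many imaging problems ask for a signal $X$ given a measurement
$$Y=X+\Xi,$$
where a known forward operator has been absorbed into $X$ and the law of the noise $\Xi$ is unknown. Supervised solvers need samples of the pair $(X,Y)$. Often only separate collections of clean and noisy samples exist, so the joint law must be inferred from its marginals.

One line of work makes the two domains resemble each other before linking them. LUD-VAE [11] does so by injecting Gaussian noise. LUD-MSR [12] uses multi-scale representations and bounds the relative entropy error of a latent-variable model. LUD-DIF [2] perturbs a noisy sample and passes it to the reverse process of a diffusion model [6] for the clean data. The resulting pair is called the *weak coupling*.

To our knowledge, the best available estimate for this coupling is [2, Theorem 4.5]. It assumes a Lipschitz posterior, a bounded noise density and higher noise moments. It is linear in the injected standard deviation and in the square root of the relative entropy of the noise with respect to a Gaussian. No lower bound accompanies it, and reducing the error is left open in [2]. Our contributions are the following.

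- We prove upper and lower bounds of the same order for the weak-coupling error, without those three assumptions. The injected noise enters through its variance, and non-Gaussianity enters through total variation.
- We obtain the same order for the conditional generative error, characterize when the weak coupling is exact, and improve the exponents in the bound on the loss gap.
- We construct a corrected coupling whose error tends to zero, and prove that its rate is minimax optimal under the assumptions of [2].

The lower bound builds on two classical ideas: compatibility of conditional densities as a factorization property [1], and the finite-difference method behind the Darmois–Skitovich theorem [7]. The correction involves deconvolution by a law whose characteristic function may vanish. This has been studied for density estimation in [3, 5], with entire-function estimates in [9], and with attention to multiple zeros in [4]. Our target is the posterior, and we assume no smoothness of the noise density.

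## 2 Preliminaries

Let $X\sim P_X$ and $\Xi\sim\nu$ be independent in $\mathbb R^d$, with $\mathbb E\Xi=0$. We assume throughout that
$$\sigma_X^2=\tfrac1d\mathbb E|X-\mathbb EX|^2,\qquad \sigma^2=\tfrac1d\mathbb E|\Xi|^2$$
are positive and finite, and we put $\sigma_Y^2=\sigma_X^2+\sigma^2$. The symbol $\gamma_v$ denotes both $\mathcal N(0,vI_d)$ and its density. The vectors $Z,Z'\sim\gamma_1$ are independent of each other and of $(X,\Xi)$. We write $\|\cdot\|_1$ for the total mass norm of a function or signed measure, and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$.

**Forward process.** The normalized variables $X_0=X/\sigma_X$ and $Y_0=Y/\sigma_Y$ are diffused to
$$X_V=\sqrt{\bar\alpha_V}X_0+\sqrt{1-\bar\alpha_V}Z',\qquad Y_S=\sqrt{\bar\alpha_S}Y_0+\sqrt{1-\bar\alpha_S}Z.$$
We allow all $\bar\alpha_S\in(0,1]$ and $\bar\alpha_V\in(0,1)$, which covers every schedule with $S\ge0$ and $V\ge1$. The equivalent noise levels are
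$$\tau_S^2=\sigma_Y^2\frac{1-\bar\alpha_S}{\bar\alpha_S},\qquad \tau_V^2=\sigma_X^2\frac{1-\bar\alpha_V}{\bar\alpha_V}.$$
The time steps are *aligned* if $\tau_V^2=\sigma^2+\tau_S^2$.

**Weak coupling.** The proxy $X^{\rm weak}$ is drawn from the conditional law of $X$ given $X_V$, evaluated at $Y_S$. Equivalently, it is drawn from the law proportional to
$$\gamma_{\tau_V^2}(W-x)\,P_X(dx),\qquad W=\sqrt{\frac{\sigma_X^2+\tau_V^2}{\sigma_Y^2+\tau_S^2}}\,(Y+\tau_SZ).\tag{2.1}$$
As in [2], the clean model is taken to be exact. We denote the conditional laws of $(X^{\rm weak},Y)$ by $p^{\rm weak}_{X|Y}$ and $p^{\rm weak}_{Y|X}$.

**Error measures.** The posterior error and the conditional generative error are
$$\Delta_p=\mathbb E_Y\|p_{X|Y}-p^{\rm weak}_{X|Y}\|_{\rm TV},\qquad \Delta_g=\mathbb E_X\|p_{Y|X}-p^{\rm weak}_{Y|X}\|_{\rm TV}.$$
Neither depends on the normalization. The first equals the total variation distance between the laws of $(X,Y)$ and $(X^{\rm weak},Y)$.

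The gap between the paired and unpaired training losses is $\Delta=|\mathbb E\Phi(X,Y)-\mathbb E\Phi(X^{\rm weak},Y)|$, where
$$\Phi(x,y)=\sum_{t=1}^T\frac1{2\sigma_t^2}\,\mathbb E\big[|\mu_t^\theta(Y_t,X_{t-1})-\tilde\mu_t(Y_t,Y_0)|^2\,\big|\,X=x,\,Y=y\big].$$
Here $\mu_t^\theta$ is the conditional network, while the linear maps $\tilde\mu_t$ and the numbers $\sigma_t>0$ are fixed by the schedule.

**The known bound.** Suppose that $y\mapsto p_{X|Y}(\cdot|y)$ is $L$-Lipschitz in total variation. For aligned steps, and under its other assumptions, [2, Theorem 4.5] reads
$$\Delta_p\le L\sqrt{2d}\,\tau_S+\sqrt{\frac{2\sigma^2}{\sigma^2+\tau_S^2}D_{\rm KL}(\nu\|\gamma_{\sigma^2})},\qquad \Delta\le C\sqrt{\Delta_p}.\tag{2.2}$$

## 3 The Bias Analysis without Posterior Stability

The bias is governed by the three quantities
$$\delta=\|\nu-\gamma_{\sigma^2}\|_{\rm TV},\qquad \mathcal E_{\rm pert}=\log\Big(1+\frac{\tau_S^2}{\sigma^2}\Big),\qquad \mathcal E_{\rm mis}=\Big|\log\frac{\tau_V^2}{\sigma^2+\tau_S^2}\Big|.$$
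We abbreviate $\mathcal E=\min\{1,\mathcal E_{\rm pert}+\mathcal E_{\rm mis}\}$. The upper bound needs only second moments.

**Proposition 3.1 (Upper bound).** *For all $P_X$, $\nu$, $S$ and $V$ as in Section 2,*
$$\tfrac12\Delta_g\le\Delta_p\le\underbrace{2\delta}_{\text{non-Gaussianity}}+\underbrace{d\,\mathcal E_{\rm pert}}_{\text{perturbation}}+\underbrace{\sqrt{\mathbb E|X_0|^2}\;\mathcal E_{\rm mis}}_{\text{mismatch}}.$$

*Proof.* See Appendix A.1. ∎

The same proof covers signal-dependent noise with $\mathbb E[\Xi|X]=0$, once $\delta$ is replaced by $\mathbb E_X\|p_{\Xi|X}-\gamma_{\sigma^2}\|_{\rm TV}$. For the converse we keep the noise independent and use the condition that [2] places on the clean data.

**Assumption 3.2 (Clean data).** $P_X$ has a Lebesgue density $f$, and its support $\mathcal X$ lies in the ball $\{|x|\le R\}$.

The following theorem is our main result. It shows that Proposition 3.1 has the right order for each individual noise law.

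**Theorem 3.3 (Exact order of the weak-coupling error).** *Under Assumption 3.2, there are constants $c,C>0$, depending only on $P_X$ and $\sigma$, such that*
$$c\,(\delta+\mathcal E)\le\Delta_p\le C\,(\delta+\mathcal E)$$
*for every centered law $\nu$ with $\mathbb E|\Xi|^2=d\sigma^2$, every $\tau_S\ge0$ and every $\tau_V>0$.*

*For each $\tau_{\min}>0$, the same two-sided estimate holds for $\Delta_g$ in the range $\tau_V\ge\tau_{\min}$, with $c$ also depending on $\tau_{\min}$. The choice $\tau_{\min}=\sigma$ covers all aligned steps.*

*Proof.* See Appendix A.2. ∎

**Remark 3.4 (Comparison with (2.2)).** By the lower bound, every valid upper bound on $\Delta_p$ is at least $c(\delta+\mathcal E)$. Each term of (2.2) can be as large as the square root of the true order.

- For white Gaussian noise and aligned steps, $\Delta_p\asymp\tau_S^2$ as $\tau_S\to0$, whereas (2.2) has order $\tau_S$.
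- Let $\nu$ be a white Gaussian law conditioned to avoid a small centered ball of mass $\epsilon$, then rescaled to variance $\sigma^2$. At $(\tau_S,\tau_V)=(0,\sigma)$ we have $\Delta_p\asymp\delta\asymp\epsilon$. Since $D_{\rm KL}(\nu\|\gamma_{\sigma^2})\gtrsim\epsilon$, the bound (2.2) has order at least $\sqrt\epsilon$.

**Corollary 3.5 (Exactness and the error floor).** *Let Assumption 3.2 hold, and let $c$ be the constant for $\Delta_p$ in Theorem 3.3.*

1. *The weak coupling is exact, meaning $\Delta_p=0$, if and only if $\nu=\gamma_{\sigma^2}$, $\tau_S=0$ and $\tau_V=\sigma$.*
2. *We have $c\,\delta\le\inf_{\tau_S,\tau_V}\Delta_p\le\Delta_p|_{\tau_S=0,\,\tau_V=\sigma}\le2\delta$.*
3. *For the model made of $n$ independent copies of $(X,\Xi)$, the posterior error is at least $1-\exp(-nc^2\delta^2/2)$ for all $S,V$.*

*Proof.* See Appendix A.3. ∎

Part 1 identifies exactly when the weak-coupling hypothesis [2, Assumption 3.4] holds for independent noise. We turn next to the training loss, under the growth and moment conditions of [2].

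**Proposition 3.6 (Loss gap).** *Let Assumption 3.2 hold. Suppose that $|\mu_t^\theta(y,x)|^2\le C_0(1+|y|^m+|x|^m)$ for some $m\ge1$, and that $\mathbb E|\Xi|^{2q}\le M$, where $q=\max\{m,2\}$. Then*
$$\Delta\le C\Big[\big(\delta\log(e/\delta)\big)^{\frac{q}{2q-2}}+\mathcal E\Big],$$
*where the first term is zero if $\delta=0$. The constant depends only on $P_X,\sigma,C_0,m,M$ and the schedule.*

*Proof.* See Appendix A.4. ∎

The bound (2.2) on $\Delta$ has order $\tau_S^{1/2}+D_{\rm KL}^{1/4}$ for small $\tau_S$, and $D_{\rm KL}^{1/4}\ge\delta^{1/2}$ by Pinsker's inequality. Proposition 3.6 raises the exponent of $\tau_S$ to $2$. Its exponent of $\delta$ always exceeds $1/2$, and equals $1$ for networks of linear growth.

The constant $c$ in Theorem 3.3 comes from a compactness argument. In the small-noise limit, the error can be computed explicitly.

**Proposition 3.7 (Small noise).** *Let Assumption 3.2 hold. Let $\Xi=\sigma\Xi_1$, where $\Xi_1$ has a fixed law $\nu_1$. Take aligned steps with $\tau_S=t\sigma$ for a fixed $t\ge0$. As $\sigma\to0$, both $\Delta_p$ and $\Delta_g$ converge to $\|\nu_1-\gamma_{1+2t^2}\|_{\rm TV}$.*

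*Proof.* See Appendix A.5. ∎

**Remark 3.8 (Choosing $S$ and $V$).** The bound (2.2) suggests trading perturbation against non-Gaussianity. By Corollary 3.5, this improves on $(\tau_S,\tau_V)=(0,\sigma)$ by at most a factor that does not depend on the shape of the noise. This is consistent with the gains from $\tau_S>0$ reported in [2], since that factor may be large and those experiments use learned networks and other metrics.

## 4 The Corrected Coupling

### 4.1 Problem Formulation

We now ask how small the error can be made by any method under the assumptions of [2]. Fix $q\ge2$. Let $\mathcal P(R,L,M)$ consist of the pairs $(P_X,\nu)$ such that:

- Assumption 3.2 holds;
- $\nu$ is centered, has a density bounded by $M$, and satisfies $\mathbb E|\Xi|^{2q}\le M$;
- $y\mapsto p_{X|Y}(\cdot|y)$ is $L$-Lipschitz in total variation.

A *procedure* receives $P_X$ and $N$ independent copies of $Y$, and returns a Markov kernel $\widehat Q$. Its error is $\Delta_p(\widehat Q)=\mathbb E_Y\|p_{X|Y}(\cdot|Y)-\widehat Q(\cdot|Y)\|_{\rm TV}$, where $Y$ is a fresh observation.

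### 4.2 Replacing the Gaussian likelihood

Write $\phi$ for characteristic functions and $\hat\phi_N$ for the empirical characteristic function of the noisy sample. Let $K$ be the probability density proportional to the squared modulus of the Fourier transform of a nonzero smooth function supported in $\{|t|\le1/2\}$. Then $K>0$ almost everywhere, $K$ has all moments, and $\phi_K$ vanishes outside the unit ball. For a small constant $c_0>0$, set
$$\Omega=\frac{c_0\log N}{\log\log N},\qquad h=\Omega^{-2d-1},\qquad \kappa=\Big(\frac h{24\Omega}\Big)^{6R\Omega},\qquad K_\Omega(u)=\Omega^dK(\Omega u).$$
The corrected coupling is built in three steps.

1. Choose a $2h$-net $\mathcal T$ of $\{|t|\le\Omega\}$, with at most $(3\Omega/h)^d$ points, on which $|\phi_X|\ge\kappa$. Appendix A.6 shows that one exists.
2. Among laws $\rho$ with first absolute moment at most $M^{1/(2q)}$, choose $\hat\nu$ minimizing $\max_{\mathcal T}|\phi_\rho-\hat\phi_N/\phi_X|$ to within $N^{-1/2}$. Searching a countable weakly dense family makes this choice measurable.
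3. Given $y$, draw $U\sim K_\Omega$, and then draw the proxy from the law proportional to $(\hat\nu*K_\Omega)(y+U-x)\,P_X(dx)$.

**Theorem 4.1 (Minimax error of unpaired coupling).** *For large $N$, the corrected coupling satisfies*
$$\sup_{\mathcal P(R,L,M)}\mathbb E\,\Delta_p(\widehat Q)\le C\,\frac{\log\log N}{\log N}.$$
*If $R,L\ge2$ and $M\ge\frac32\mathbb E|Z|^{2q}$, then for every procedure this supremum is at least $c\log\log N/\log N$. The constants depend only on $d,q,R,L,M$.*

*Proof.* See Appendix A.6. ∎

## 5 Conclusion and Future Work

The bias of the weak coupling has exact order $\delta+\mathcal E$, so for non-Gaussian noise it has a positive floor. Replacing the Gaussian likelihood by one fitted to the marginals removes the floor at the best possible worst-case rate.

Two limitations remain. First, the lower constant in Theorem 3.3 is not explicit, and we do not claim that the dimension factors in Proposition 3.1 are optimal. Second, Theorem 4.1 is a statistical statement for an exact clean model, and the cost of its procedure is exponential in $d$. An efficient correction for structured image noise is a natural next step.

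## References

[1] B. C. Arnold and S. J. Press. Compatible conditional distributions. *J. Amer. Statist. Assoc.*, 84:152–156, 1989.

[2] C. Bao, Y. Dang, C. Duan, Y. Jiao, and D. Sun. Diffusion based unpaired data learning for inverse problems. arXiv:2609.01370, 2026.

[3] D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. arXiv:1907.11024, 2019.

[4] A. Goldenshluger and T. Kim. Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491, 2021.

[5] P. Hall and A. Meister. A ridge-parameter approach to deconvolution. *Ann. Statist.*, 35:1535–1558, 2007.

[6] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[7] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

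[8] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[9] D. D. Trong, C. X. Phuong, T. T. Tuyen, and D. N. Thanh. Tikhonov's regularization to the deconvolution problem. *Comm. Statist. Theory Methods*, 43, 2014.

[10] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] D. Zheng, X. Zhang, K. Ma, and C. Bao. Learn from unpaired data for image restoration: a variational Bayes approach. *IEEE Trans. Pattern Anal. Mach. Intell.*, 45:5889–5903, 2023.

[12] Y. Zou, H. Zhang, Z. Shen, and C. Bao. Unpaired joint distribution modeling via multi-scale image representations. arXiv:2607.08198, 2026.

## A Theoretical details

We repeatedly use an elementary inequality, also used in [2]. If $P$ and $P'$ are two laws of a pair whose second coordinate is $W$, then
$$\mathbb E_{W\sim P}\|P(\cdot|W)-P'(\cdot|W)\|_{\rm TV}\le2\|P-P'\|_{\rm TV}.\tag{A.1}$$
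Indeed, the left side is the distance from $P$ to $P_W\otimes P'(\cdot|W)$, and the latter law is within $\|P_W-P'_W\|_{\rm TV}$ of $P'$.

### A.1 Proof of Proposition 3.1

The inequality $\Delta_g\le2\Delta_p$ is an instance of (A.1).

**Step 1. Reduction to Gaussian noise.** Replacing $\nu$ by $\gamma_{\sigma^2}$ moves the law of $(X,Y)$ by $\delta$ in total variation. It leaves the kernel $p^{\rm weak}_{X|Y}$ unchanged, so it moves the law of $(X^{\rm weak},Y)$ by at most $\delta$. At a cost of $2\delta$, we may therefore assume $\nu=\gamma_{\sigma^2}$.

**Step 2. Reduction to aligned steps.** Let $J_v$ be the law of $(X_0,\sqrt\alpha X_0+\sqrt{1-\alpha}Z)$, where $\alpha=\sigma_X^2/(\sigma_X^2+v)$. Then $(X_0,Y_S)\sim J_{\sigma^2+\tau_S^2}$ and $(X_0,X_V)\sim J_{\tau_V^2}$. Since $d\alpha/d\log v=-\alpha(1-\alpha)$ and $\mathbb E|X_0|^2\ge d$, the Fisher information of $J_v$ in the parameter $\log v$ is
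$$\tfrac14\alpha(1-\alpha)\mathbb E|X_0|^2+\tfrac12d\alpha^2\le\mathbb E|X_0|^2.$$
Integrating the score and applying Cauchy–Schwarz gives
$$2\|J_{\sigma^2+\tau_S^2}-J_{\tau_V^2}\|_{\rm TV}\le\sqrt{\mathbb E|X_0|^2}\,\mathcal E_{\rm mis}.$$
By (A.1), this bounds the cost of replacing $\tau_V^2$ by $\sigma^2+\tau_S^2$.

**Step 3. Perturbation estimate.** Put $\rho_v=P_X*\gamma_v$ and $h_v(x,w)=\gamma_v(w-x)/\rho_v(w)$. For aligned steps with $\tau_S^2=t$, the weak posterior has $P_X$-density
$$j_t(x,y)=\mathbb E\,h_{\sigma^2+t}(x,y+\sqrt tZ),$$
and $j_0$ is the density of the true posterior.

Let $\langle\cdot\rangle$ denote averaging in $x$ against $h_v(x,w)P_X(dx)$. Set $G=(w-x)/\sqrt v$ and $D=|G-\langle G\rangle|^2$. Direct differentiation gives
$$\partial_vh_v=\frac{|G|^2-\langle|G|^2\rangle}{2v}\,h_v,\qquad \operatorname{tr}\nabla_w^2h_v=\frac{D-\langle D\rangle}{v}\,h_v.$$

To justify differentiating $j_t$, choose $R_0$ with $\mathbb P(|X|\le R_0)\ge\frac12$. Then $\rho_v(w)\ge\frac12(2\pi v)^{-d/2}e^{-(|w|+R_0)^2/(2v)}$. Since $\langle e^{|G|^2/2}\rangle=(2\pi v)^{-d/2}/\rho_v(w)$, Jensen's inequality gives $\langle|G|^2\rangle=O(1+|w|^2)$. Thus $h_v$, $\partial_vh_v$ and the first two $w$-derivatives of $h_v$ grow at most exponentially in $w$, locally uniformly in $v$. It follows that
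$$\partial_tj_t(x,y)=\mathbb E\big[(\partial_v+\tfrac12\operatorname{tr}\nabla_w^2)h_v(x,y+\sqrt tZ)\big],\qquad v=\sigma^2+t.$$

Under the law $h_v(x,w)\rho_v(w)P_X(dx)\,dw$, the vector $G$ is standard normal and $\langle\cdot\rangle$ is conditional expectation given $w$. Hence
$$\mathbb E\big||G|^2-\langle|G|^2\rangle\big|\le\sqrt{2d},\qquad \mathbb E|D-\langle D\rangle|\le2\,\mathbb ED\le2d.$$
Using $\rho_{\sigma^2}*\gamma_t=\rho_v$, we obtain
$$\iint|\partial_tj_t|\,P_X(dx)\,\rho_{\sigma^2}(y)\,dy\le\frac{\sqrt{2d}+2d}{2v}\le\frac{2d}{\sigma^2+t}.$$
Integrating over $0\le t\le\tau_S^2$ and dividing by two gives $d\,\mathcal E_{\rm pert}$. ∎

### A.2 Proof of Theorem 3.3

We first rewrite the coupling in natural parameters and prove two lemmas. For $\lambda\ge0$, set
$$\Lambda_\lambda(z)=\log\int e^{x\cdot z-\lambda|x|^2/2}P_X(dx),\qquad \pi_\lambda(x,z)=e^{x\cdot z-\lambda|x|^2/2-\Lambda_\lambda(z)}.$$
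For $\omega=(\beta,\lambda,s)\in[0,\infty)^3$, set
$$k_\omega(x,y)=\mathbb E\,\pi_\lambda(x,\beta y+\sqrt sZ).$$
By (2.1), $p^{\rm weak}_{X|Y}(dx|y)=k_\omega(x,y)P_X(dx)$, where $\omega$ is determined by
$$\lambda=\tau_V^{-2},\qquad s=\beta^2\tau_S^2,\qquad \sigma_Y^2\beta^2+s=\sigma_X^2\lambda^2+\lambda.\tag{A.2}$$
Writing $r=f*\nu$ for the density of $Y$, we have
$$p^{\rm weak}_{Y|X}(y|x)=\frac{r(y)k_\omega(x,y)}{g(x)},\qquad g(x)=\int r(y)k_\omega(x,y)\,dy.$$
The choice $(\tau_S,\tau_V)=(0,\sigma)$ corresponds to $\omega_*=(\lambda_*,\lambda_*,0)$ with $\lambda_*=\sigma^{-2}$. With $k_*=k_{\omega_*}$ and $r_*=f*\gamma_{\sigma^2}$, Bayes' rule gives
$$r_*(y)k_*(x,y)=\gamma_{\sigma^2}(y-x).\tag{A.3}$$

Let $\mathcal O$ be the interior of the convex hull of $\mathcal X$. The boundary of a convex set is Lebesgue null, so $P_X(\mathcal O)=1$.

**Lemma A.1 (The weak kernel).**

1. *The function $k_\omega(x,y)$ is $C^1$ in $\omega\in[0,\infty)^3$, and $|\nabla_\omega k_\omega|\le C(1+|y|)k_\omega$ for $|x|\le R$.*
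2. *For $x\in\mathcal O$ and $\omega$ in a bounded set, $k_\omega(x,y)\le C_xe^{-c_x\beta|y|}$ with $c_x>0$.*
3. *Let $H(z)=\log\mathbb E\,e^{-\Lambda_\lambda(z+\sqrt sZ)}$. Then*
$$\log k_\omega(x,y)=\beta x\cdot y-\tfrac12(\lambda-s)|x|^2+H(\beta y+sx).$$
*The function $H$ is real analytic and $\nabla^3H\not\equiv0$. In particular, taking $s=0$ gives $\nabla^3\Lambda_\lambda\not\equiv0$.*

*Proof.* Let $\langle\cdot\rangle$ denote averaging against $\pi_\lambda P_X$, so that $\langle x\rangle=\nabla\Lambda_\lambda$. Then
$$\begin{gathered}\nabla_z\pi_\lambda=(x-\langle x\rangle)\pi_\lambda,\qquad \partial_\lambda\pi_\lambda=-\tfrac12\big(|x|^2-\langle|x|^2\rangle\big)\pi_\lambda,\\ \operatorname{tr}\nabla_z^2\pi_\lambda=\big(|x-\langle x\rangle|^2-\langle|x-\langle x\rangle|^2\rangle\big)\pi_\lambda.\end{gathered}\tag{A.4}$$
The prefactors are bounded in terms of $R$. Moreover, $\partial_\beta k_\omega=\mathbb E[y\cdot\nabla_z\pi_\lambda]$, $\partial_\lambda k_\omega=\mathbb E[\partial_\lambda\pi_\lambda]$ and $\partial_sk_\omega=\frac12\mathbb E[\operatorname{tr}\nabla_z^2\pi_\lambda]$. This proves part 1.

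Fix $x\in\mathcal O$. The map $u\mapsto\mathbb E(u\cdot(X-x))_+$ is continuous and positive on the unit sphere. Since $X$ is bounded, there is $c_x>0$ with $\mathbb P(u\cdot(X-x)\ge c_x)\ge c_x$ for all unit vectors $u$. For bounded $\lambda$ this yields
$$\Lambda_\lambda(z)\ge x\cdot z+c_x|z|-C_x.\tag{A.5}$$
Thus $\pi_\lambda(x,z)\le e^{C_x-c_x|z|}$, and part 2 follows.

The formula in part 3 is the Gaussian shift identity. The Laplace transform of a compactly supported measure is analytic, as is the Gaussian convolution of an exponentially bounded function. Hence $H$ is analytic. Since $\Lambda_\lambda$ is $R$-Lipschitz, so is $H$, and $H+\Lambda_\lambda$ is bounded. If $\nabla^3H\equiv0$, then $H$ is a Lipschitz polynomial and therefore affine. This is impossible, because (A.5) gives $H(z)+H(-z)\to-\infty$ as $|z|\to\infty$. ∎

The next lemma adapts the finite-difference method of [7] to a set of positive measure.

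**Lemma A.2 (A functional equation).** *Let $E\subset\mathbb R^d$ have positive Lebesgue measure, and let $\Psi$ be real analytic on $\mathbb R^{2d}$. Suppose that measurable real functions $w,A,B$ satisfy*
$$w(y-x)=\Psi(x,y)+A(x)+B(y)$$
*for every $x\in E$ and almost every $y$. Then:*

1. *$\partial_{x_i}\partial_{y_j}(\partial_{x_l}+\partial_{y_l})\Psi\equiv0$ for all $i,j,l$;*
2. *if $\Psi=\beta x\cdot y$ with $\beta\in\mathbb R$, then $w(\xi)+\frac\beta2|\xi|^2$ agrees almost everywhere with an affine function.*

*Proof.* Take successive differences with steps $(a,0)$, $(0,b)$ and $(a',a')$. They annihilate $B(y)$, $A(x)$ and $w(y-x)$, respectively. For small $a,a'$, the set of $x$ with $x,x+a,x+a',x+a+a'\in E$ has positive measure. The triple difference of $\Psi$ therefore vanishes on a set of positive measure in $\mathbb R^{2d}$, and hence everywhere by analyticity. Dividing by the step sizes and letting them tend to zero proves part 1.

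For part 2, the identity $2x\cdot y=|x|^2+|y|^2-|y-x|^2$ reduces the claim to $\beta=0$. For each $b$, the function $w_b=w(\cdot+b)-w$ then satisfies $w_b(y-x)=B(y+b)-B(y)$. So $w_b$ is almost everywhere invariant under each translation in $E-E$, a set that contains a neighborhood of zero by Steinhaus' theorem. Hence $w_b$ is almost everywhere equal to a constant $\ell(b)$. The function $\ell$ is additive and measurable, hence linear. Finally, $w-\ell$ is invariant under all translations, so it is almost everywhere constant. ∎

*Proof of Theorem 3.3.* The upper bounds follow from Proposition 3.1 and $\Delta_p\le1$. Steps 1 and 2 prove the lower bound for $\Delta_g$, and Step 3 deduces the one for $\Delta_p$.

Suppose that the lower bound for $\Delta_g$ fails. Then there are admissible $\nu_n$ and $\omega_n$ with $\lambda_n\le\tau_{\min}^{-2}$ and $\Delta_{g,n}<(\delta_n+\mathcal E_n)/n$. Put $r_n=f*\nu_n$, and let $Q_n(\cdot|x)$ be the corresponding weak conditional density of $Y$. Along a subsequence, there is a set $E\subset\mathcal O$ with $P_X(E)=1$ such that
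$$\|\nu_n(\cdot-x)-Q_n(\cdot|x)\|_1=o(\delta_n+\mathcal E_n)\qquad\text{for each }x\in E.\tag{A.6}$$

**Step 1. The sequence converges to the exact Gaussian case.** By (A.2), $\omega_n$ is bounded. The laws $\nu_n$ have bounded second moments. We may therefore assume that $\omega_n\to\omega$ and that $\nu_n$ converges weakly to a centered law $\nu$. Then $r_n\to r=f*\nu$ in $L^1$. This follows from Scheffé's lemma when $f$ is continuous and compactly supported, and by approximation in general.

By Lemma A.1, for $x\in E$ the functions $k_{\omega_n}(x,\cdot)$ are uniformly bounded and converge pointwise to $k_\omega(x,\cdot)>0$. Thus $Q_n(\cdot|x)$ converges in $L^1$. By (A.6), $\nu_n\to\nu$ in total variation, and $\nu$ has a density $p$ with
$$p(y-x)=r(y)k_\omega(x,y)/g(x)\qquad(x\in E,\ \text{a.e. }y).\tag{A.7}$$
In particular, $\mathbf 1_{\{p>0\}}(y-x)=\mathbf 1_{\{r>0\}}(y)$. By Lemma A.2(2) this indicator is affine, so $p,r>0$ almost everywhere.

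Take logarithms in (A.7) and apply Lemma A.2(1) with $\Psi=\log k_\omega$. This gives
$$s\beta(s+\beta)\,\nabla^3H(\beta y+sx)\equiv0,$$
so $s\beta=0$ by Lemma A.1(3). Now $H(\beta y+sx)$ depends on only one of $x$ and $y$. Lemma A.2(2) therefore shows that $\log p(\xi)+\frac\beta2|\xi|^2$ is affine. Integrability of $p$ forces $\beta>0$, hence $s=0$. Since $\nu$ is centered, $p=\gamma_{1/\beta}$.

Consequently $p(y-x)/r(y)=\pi_\beta(x,\beta y)$, while $k_\omega(x,y)=\pi_\lambda(x,\beta y)$. By (A.7), $\Lambda_\lambda-\Lambda_\beta$ is constant. Uniqueness of the Laplace transform makes $e^{(\lambda-\beta)|x|^2/2}$ constant $P_X$-almost everywhere. Spheres are null sets, so $\lambda=\beta$. The last relation in (A.2) passes to the limit and becomes $\sigma^2\lambda^2=\lambda$. Therefore $\omega=\omega_*$ and $\nu=\gamma_{\sigma^2}$.

**Step 2. The first-order errors cannot cancel.** Set
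$$\epsilon_n=\|\nu_n-\gamma_{\sigma^2}\|_1+|\omega_n-\omega_*|\to0.$$
Since $\tau_V^2=1/\lambda$ and $\tau_S^2=s/\beta^2$ are smooth near $\omega_*$, we have $0<\delta_n+\mathcal E_n\le C\epsilon_n$. Define
$$u_n=(\nu_n-\gamma_{\sigma^2})/\epsilon_n,\qquad b_n=f*u_n.$$
Then $\|b_n\|_1\le1$ and $\|b_n(\cdot+a)-b_n\|_1\le\|f(\cdot+a)-f\|_1$ for all $a$. By the Kolmogorov–Riesz theorem, we may assume that $b_n\to b$ in $L^1_{\rm loc}$, with $\|b\|_1\le1$. We may also assume that
$$(\omega_n-\omega_*)/\epsilon_n\to\dot\omega=(\dot\beta,\dot\lambda,\dot s).$$

Put $\dot k=\dot\omega\cdot\nabla_\omega k_\omega|_{\omega=\omega_*}$ and fix $x\in E$. By Lemma A.1, $k_\omega+|\nabla_\omega k_\omega|$ decays exponentially in $y$, uniformly for $\omega$ near $\omega_*$. This decay upgrades the local convergence of $b_n$ to
$$\frac{r_nk_{\omega_n}-r_*k_*}{\epsilon_n}=b_nk_{\omega_n}+r_*\frac{k_{\omega_n}-k_*}{\epsilon_n}\longrightarrow bk_*+r_*\dot k\quad\text{in }L^1(dy).$$
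Let $\dot g(x)$ be the integral of the limit over $y$. Normalizing and using (A.3), we obtain
$$\frac{Q_n(y|x)-\gamma_{\sigma^2}(y-x)}{\epsilon_n}\longrightarrow\gamma_{\sigma^2}(y-x)\Big[\frac{b(y)}{r_*(y)}+\frac{\dot k(x,y)}{k_*(x,y)}-\dot g(x)\Big]\quad\text{in }L^1(dy).\tag{A.8}$$
By (A.6), the left side differs from $u_n(\cdot-x)$ by $o(1)$ in norm. Hence $u_n$ converges *in norm* to a signed measure with a density, which we write as $w\gamma_{\sigma^2}$. Therefore
$$b=f*(w\gamma_{\sigma^2}),\qquad\int w\gamma_{\sigma^2}=0,\qquad\|w\gamma_{\sigma^2}\|_1+|\dot\omega|=1.\tag{A.9}$$

Let $\langle\cdot\rangle_y$ denote averaging in $x$ against $k_*(x,y)P_X(dx)$. By (A.3), $b(y)/r_*(y)=\langle w(y-\cdot)\rangle_y$. By (A.4), $\dot k/k_*=\psi-\langle\psi\rangle_y$, where
$$\psi(x,y)=\dot\beta\,x\cdot y-\frac{\dot\lambda}2|x|^2+\frac{\dot s}2\big|x-\nabla\Lambda_{\lambda_*}(\lambda_*y)\big|^2.$$
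The bracket in (A.8) equals $w(y-x)$. So for $x\in E$ and almost every $y$,
$$w(y-x)-\psi(x,y)=\langle w(y-\cdot)-\psi(\cdot,y)\rangle_y-\dot g(x).\tag{A.10}$$
Lemma A.2(1) with $\Psi=\psi$ gives $\dot s\,\nabla^3\Lambda_{\lambda_*}\equiv0$, so $\dot s=0$. Lemma A.2(2) then gives
$$w(\xi)=-\tfrac12\dot\beta|\xi|^2+\ell\cdot\xi+w_0$$
for some $\ell\in\mathbb R^d$ and $w_0\in\mathbb R$. Thus $w(y-x)-\psi(x,y)$ is a function of $y$ plus
$$F(x)=\tfrac12(\dot\lambda-\dot\beta)|x|^2-\ell\cdot x.$$
By (A.10), $\langle F\rangle_y$ equals a constant $F_0$. The Laplace transform of $(F-F_0)e^{-\lambda_*|x|^2/2}P_X(dx)$ therefore vanishes. So the polynomial $F$ is constant on a set of positive measure, which gives $\dot\lambda=\dot\beta$ and $\ell=0$.

Finally, linearizing the last relation in (A.2) gives
$$2\lambda_*\sigma_Y^2\dot\beta+\dot s=(2\lambda_*\sigma_X^2+1)\dot\lambda.$$
Since $\dot s=0$, $\dot\beta=\dot\lambda$ and $\lambda_*(\sigma_Y^2-\sigma_X^2)=1$, this forces $\dot\omega=0$. Then $w$ is constant, and hence zero by the second identity in (A.9). This contradicts the third identity, and the lower bound for $\Delta_g$ follows.

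**Step 3. Small values of $\tau_V$.** We have $\Delta_p\ge\Delta_g/2$ and $\delta+\mathcal E\le2$. It therefore remains only to exclude a sequence with $\tau_{V,n}\to0$ and $\Delta_{p,n}\to0$.

For such a sequence, tightness lets us assume that $\bar\alpha_{S,n}\to\alpha$, that $\nu_n\to\nu$ weakly, and that $(X_n^{\rm weak},Y_n,Z)$ converges in law to a triple $(X',Y',Z)$. Because $\Delta_{p,n}\to0$, we have $X'\sim P_X$, and $Y'-X'$ is independent of $X'$. The variable in (2.1) converges jointly with this triple to
$$W=\sigma_X\big(\sqrt\alpha\,Y'/\sigma_Y+\sqrt{1-\alpha}\,Z\big),$$
where $Z$ is independent of $Y'$.

Fix $\eta>0$. For any $w$, the law proportional to $\gamma_v(w-x)P_X(dx)$ gives the set $\{x:|x-w|\ge\operatorname{dist}(w,\mathcal X)+2\eta\}$ mass at most
$$e^{-3\eta^2/(2v)}\Big/\inf_{x\in\mathcal X}\mathbb P(|X-x|<\eta).$$
The infimum is positive by compactness, so this mass tends to zero with $v$, uniformly in $w$. Thus $X'$ is almost surely a nearest point of $\mathcal X$ to $W$.

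If $X'\ne W$, then $X'$ lies on the boundary of an open ball disjoint from $\mathcal X$, so it is not a Lebesgue density point of $\mathcal X$. This has probability zero, and hence $X'=W$ almost surely. Boundedness of $X'$ forces $\alpha=1$. But then $Y'-X'=(\sigma_Y/\sigma_X-1)X'$ with $\sigma_Y>\sigma_X$, which contradicts independence. ∎

### A.3 Proof of Corollary 3.5

Parts 1 and 2 follow directly from Proposition 3.1 and Theorem 3.3. In part 3, the product model has the same $\sigma_X$ and $\sigma$, so both its true and its weak joint laws are $n$-fold products. The Hellinger affinity is multiplicative and lies between $1-\|\cdot\|_{\rm TV}$ and $(1-\|\cdot\|_{\rm TV}^2)^{1/2}$. The error of the product model is therefore at least $1-(1-c^2\delta^2)^{n/2}$. ∎

### A.4 Proof of Proposition 3.6

The growth condition gives $0\le\Phi(x,y)\le C(1+|y|^q)$ for $|x|\le R$. By (A.3),
$$\begin{aligned}\mathbb E\Phi(X,Y)-\mathbb E\Phi(X^{\rm weak},Y)={}&\iint\Phi(x,x+\xi)\,P_X(dx)(\nu-\gamma_{\sigma^2})(d\xi)\\&+\iint\Phi\,k_*(r_*-r)\,P_X(dx)\,dy+\iint\Phi\,(k_*-k_\omega)r\,P_X(dx)\,dy.\end{aligned}$$

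Consider the last term. If $\mathcal E<1$, then $(\tau_S^2,\tau_V^2)$ lies in a fixed compact subset of $[0,\infty)\times(0,\infty)$, and (A.2) gives $|\omega-\omega_*|\le C\mathcal E$. Integrating Lemma A.1(1) along the segment from $\omega_*$ to $\omega$ yields
$$\int|k_\omega-k_*|\,dP_X\le C(1+|y|)\mathcal E.$$
This inequality is trivial if $\mathcal E=1$. Since $q+1\le2q$, the last term is $O(\mathcal E)$.

The first two terms are bounded by $C\int(1+|\xi|^q)\,d|\nu-\gamma_{\sigma^2}|$. The measure $(\gamma_{\sigma^2}-\nu)_+$ has mass $\delta$ and is dominated by $\gamma_{\sigma^2}$. The two laws have equal second moments, so splitting at $|\xi|^2=C\log(e/\delta)$ gives
$$\int|\xi|^2\,d|\nu-\gamma_{\sigma^2}|=2\int|\xi|^2\,d(\gamma_{\sigma^2}-\nu)_+\le C\delta\log(e/\delta).$$
Hölder interpolation between the moments of orders $2$ and $2q$ bounds the moment of order $q$ by $C(\delta\log(e/\delta))^{q/(2q-2)}$. The total mass $2\delta$ obeys the same bound. ∎

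### A.5 Proof of Proposition 3.7

By (2.1), the triple $(X^{\rm weak},(Y-X^{\rm weak})/\sigma,Z)$ has density
$$f(x)\gamma_1(z)\gamma_{1+t^2}(\xi+tz)\cdot\frac{(f*\nu)(x+\sigma\xi)}{(f*\gamma_{\sigma^2(1+t^2)})(x+\sigma\xi+\sigma tz)}.$$
For fixed $(\xi,z)$, the numerator and denominator both tend to $f$ in $L^1(dx)$. The ratio thus tends to one in probability under the density that precedes it. By Scheffé's lemma, the law of $(X^{\rm weak},(Y-X^{\rm weak})/\sigma)$ converges in total variation to $P_X\otimes\gamma_{1+2t^2}$.

The pair $(X,(Y-X)/\sigma)$ has law $P_X\otimes\nu_1$, which gives the limit of $\Delta_p$. Finally, $|\Delta_g-\Delta_p|\le\|\operatorname{Law}(X^{\rm weak})-P_X\|_{\rm TV}\to0$. ∎

### A.6 Proof of Theorem 4.1

We need a version of the classical minimum modulus estimate [8], and include its proof.

**Lemma A.3.** *Let $\phi$ be the characteristic function of a law on $[-R,R]$, and let $I\subset[-\Omega,\Omega]$ be a closed interval of length $h>0$. Then $\max_I|\phi|\ge(h/(24\Omega))^{6R\Omega}$.*

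*Proof.* The function $\phi$ is entire, with $\phi(0)=1$ and $|\phi(z)|\le e^{R|z|}$. Let $z_1,\dots,z_n$ be its zeros in $|z|<2\Omega$, with multiplicity. Jensen's formula at radius $4\Omega$ gives $n\le4R\Omega/\log2\le6R\Omega$.

Write $\phi=BG$, where $B(z)=\prod_j\frac{2\Omega(z-z_j)}{4\Omega^2-\bar z_jz}$. On the disc $|z|<2\Omega$, the function $2R\Omega-\log|G|$ is harmonic and nonnegative, and its value at zero is at most $2R\Omega$. Harnack's inequality gives $|G|\ge e^{-4R\Omega}$ for $|z|\le\Omega$. In the same range, $|B(z)|\ge\prod_j\big(|z-z_j|/(3\Omega)\big)$.

By Chebyshev's theorem, a monic polynomial of degree $n$ has maximum modulus at least $(h/4)^n$ on $I$. Hence $\max_I|\phi|\ge e^{-4R\Omega}(h/(12\Omega))^n$. The claim follows because $e^4<2^6$. ∎

**Step 1. Upper bound.** Take an $h$-net of $\{|t|\le\Omega\}$ with at most $(3\Omega/h)^d$ points. Apply Lemma A.3 on a line through the origin and each net point. This moves the point by at most $h$ to one where $|\phi_X|\ge\kappa$, and produces $\mathcal T$.

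Let $\zeta=\max_{\mathcal T}|\phi_{\hat\nu}-\phi_\nu|$. The true law $\nu$ is feasible, and $\mathbb E|\hat\phi_N(t)-\phi_X(t)\phi_\nu(t)|\le N^{-1/2}$ for each $t$. So for $\Omega\ge2$,
$$\mathbb E\zeta\le\frac{3|\mathcal T|}{\kappa\sqrt N}\le\frac{e^{C_1\Omega\log\Omega}}{\sqrt N},\qquad C_1=C_1(d,R).$$
Taking $c_0=1/(4C_1)$ gives $\mathbb E\zeta\le N^{-1/4}$ for large $N$.

Put $u=(\hat\nu-\nu)*K_\Omega$. Its Fourier transform is supported in $\{|t|\le\Omega\}$. It is bounded there by $\zeta+Ch$, because the first-moment bounds make $\phi_{\hat\nu}-\phi_\nu$ Lipschitz. Fourier inversion on $\{|\xi|\le\Omega\}$ and Markov's inequality on the complement give
$$\|u\|_1\le C\Omega^{2d}(\zeta+h)+C/\Omega.$$
Hence $\mathbb E\|u\|_1\le C/\Omega$.

We finish with the error splitting of [2]. Let $W=Y+U$. By (A.1), replacing $\hat\nu$ by $\nu$ in the sampler costs at most $\|u\|_1$, and the sampler then draws from $p_{X|W}$. Let $Y'$ be a conditionally independent copy of $Y$ given $W$. Then $p_{X|W}=\mathbb E[p_{X|Y}(\cdot|Y')\mid W]$. By convexity and posterior stability, the remaining error is at most
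$$L\,\mathbb E|Y-Y'|\le2L\,\mathbb E|U|\le C/\Omega.$$

**Step 2. Lower bound.** We use Le Cam's two-point method [10]. Let $n$ be the least integer with $n^{n/2}\ge N$, so that $n\asymp\log N/\log\log N$. Let $X=X^\circ+e_1B_n/n$, where $X^\circ$ is uniform on the unit ball and $B_n\sim\operatorname{Bin}(n,\frac12)$ is independent of it. Define
$$\nu_0=\gamma_1,\qquad\nu_1=(1+a_n)\gamma_1,\qquad a_n(\xi)=\frac{\cos(\pi n\xi_1)-e^{-\pi^2n^2/2}}{4n}.$$

The function $a_n$ is even, has Gaussian mean zero and satisfies $|a_n|\le\frac12$. So both laws are centered and obey the density and moment bounds. The posterior under $\nu_1$ is proportional to $e^{x\cdot y-|x|^2/2}(1+a_n(y-x))P_X(dx)$. The $y$-gradient of the logarithm of this weight has norm at most $2+\pi/2$. Each unit directional derivative of the posterior therefore has $L^1$ norm at most $2+\pi/2$, so the posterior is $2$-Lipschitz in total variation. The same holds under $\nu_0$, and both models lie in $\mathcal P(R,L,M)$.

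Using $|\cos|\ge\cos^2$, the distance between the two joint laws of $(X,Y)$ is
$$\|\nu_1-\nu_0\|_{\rm TV}\ge\frac{1}{8n}\Big(\frac12-e^{-\pi^2/2}\Big)\ge\frac1{20n}.$$

The marginals of $Y$ are much closer. Convolving $\cos(\pi n\xi_1)\gamma_1(\xi)$ with the law of $e_1B_n/n$ gives
$$2^{-n}\cos(\pi ny_1)\sum_{j=0}^n(-1)^j\binom nj\gamma_1(y-je_1/n).$$
The sum is an $n$-th difference with step $1/n$. Its $L^1$ norm is at most $n^{-n}\|\partial_1^n\gamma_1\|_1\le n^{-n}\sqrt{n!}\le n^{-n/2}$, since the $n$-th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{n!}$. Also $e^{-\pi^2n^2/2}\le n^{-n/2}$, and convolution with the law of $X^\circ$ contracts $L^1$. The two laws of $Y$ are thus within $1/(2N)$ in total variation, and the two laws of the sample are within $\frac12$.

By the triangle inequality, the errors of any fixed kernel in the two models sum to at least $\frac1{20n}-\frac1{2N}$. Integrate this against the minimum of the two sample laws, which has mass at least $\frac12$. For any procedure, one of the two risks is then at least
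$$\frac14\Big(\frac1{20n}-\frac1{2N}\Big)\ge c\,\frac{\log\log N}{\log N}.\qquad∎$$
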